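# Rounding the k-median LP to exactly k facilities: the optimal stretch is 3

Claude

*Autonomous unpublished manuscript*

**Abstract.** Archer, Rajagopalan & Shmoys proved that the natural LP relaxation of metric k-median has integrality gap at most 3. We show that the factor 3 holds for the whole distribution of each client's distance, and that in this form it is best possible. Every fractional solution can be rounded to exactly $k$ facilities, preserving marginals, so that a client with fractional opening $p\le 1$ within distance $t$ is served within distance $3t$ with probability at least $p$. The best earlier factor we know for this guarantee is 9, and a ten-point example rules out every factor below 3. It follows that the natural LP for priority k-center with outliers has integrality gap exactly 3. We also construct instances on which no choice among the facilities paid for by the Jain-Vazirani algorithm, at any positive prices, beats the factor 3. Our rounding is existential, and we do not improve the bound of 3 for the sum of distances.

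## 1 Introduction

Much of what is known about clustering comes from rounding a single linear program. In the k-median problem we have a set $\mathcal C$ of *clients*, a set $\mathcal F$ of *facilities*, an integer $1\le k\le|\mathcal F|$, and symmetric distances $c$ on $\mathcal F\cup\mathcal C$ that obey the triangle inequality. We open a set $S$ of $k$ facilities, and client $j$ pays $d(j,S)=\min_{i\in S}c_{ij}$. The natural relaxation replaces $S$ by a vector $y\in[0,1]^{\mathcal F}$ whose entries sum to $k$.

Archer, Rajagopalan & Shmoys (ARS) [2] showed that some $S$ has total cost at most 3 times the fractional cost. They obtained $S$ by making the primal-dual algorithm of Jain & Vazirani (JV) [10] continuous in the price of a facility. We ask how much more can be obtained for the same factor, and where that factor is unavoidable.

We show that the factor 3 can be had for every client and every distance at once. If $y$ puts mass $p\le1$ within distance $t$ of a client, our random set serves that client within $3t$ with probability at least $p$. We call this *stretch* 3. The set always has exactly $k$ facilities, and it contains facility $i$ with probability $y_i$. Taking expectations recovers the theorem of ARS.

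We then give examples that limit further progress. No rounding has stretch below 3, even when every point is a candidate facility. For the sum of distances, the ARS algorithm cannot be repaired by a better price or a better cleanup phase. On our instances, every solution drawn from the facilities that JV pays for costs nearly 3 times the integer optimum.

For the sum of distances, the best published bounds on the integrality gap that we know are 2 and 3. Charikar & Li [5] gave a polynomial-time rounding that loses a factor of 3.25 in expectation. Ahmadian et al. [1] observed that the ARS argument extends to squared distances, and obtained nearly the same guarantee in polynomial time. Recent algorithms achieve factors $2+\epsilon$ [4, 6] and $1+2/e+\epsilon$ [13] against the integer optimum. Their comparisons with the LP allow extra facilities.

The work closest to ours is that of Harris et al. [8] on *chance k-coverage*, where each client names a radius and a probability. They round the LP with stretch 3 when all radii or all probabilities are equal, and with stretch 9 in general. Bajpai et al. [3] obtain the factor 9 for the related priority k-center problem with outliers. We lower the bound on the gap of both relaxations to the tight value 3.

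Those earlier algorithms run in polynomial time, whereas our proof uses a fixed point theorem. It does show that the optimal *value* of priority k-center with outliers can be estimated within a factor of 3 in polynomial time. No smaller factor is possible unless $P=NP$.

## 2 Rounding with stretch 3

We use the standard relaxation. Writing the cardinality constraint as an equation does not change its value.

$$\begin{array}{lll}\min & \sum_{ij}c_{ij}x_{ij}\\ \text{such that:} & \sum_i x_{ij}=1 & \forall j\in\mathcal C\\ & 0\le x_{ij}\le y_i\le 1 & \forall ij\in\mathcal F\times\mathcal C\\ & \sum_i y_i=k.\end{array}$$

Let $B(j,t)=\{i\in\mathcal F: c_{ij}\le t\}$, and let $m_j(t)=\min\{1,\sum_{i\in B(j,t)}y_i\}$. A *rounding* of $y$ is a probability distribution on the $k$-subsets of $\mathcal F$. The sets of positive probability are its *outcomes*. It *preserves marginals* if $\Pr[i\in S]=y_i$ for all $i$. It has *stretch* $\beta$ if

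$$\Pr[d(j,S)\le\beta t]\ \ge\ m_j(t)\qquad\text{for all } j\in\mathcal C,\ t\ge0 .$$

**Theorem 1** *In every metric instance, every $y\in[0,1]^{\mathcal F}$ with $\sum_i y_i=k$ has a rounding that preserves marginals and has stretch 3. Moreover, for each $j$ and $t$, at least one of the following holds:*

*(a) every outcome has $d(j,S)\le 3t$;*

*(b) every outcome has at most one facility in $B(j,t)$.*

We derive this from a statement about facilities alone. Given a rounding, define the *reach* $r_i$ of facility $i$ to be the maximum of $d(i,S)$ over all outcomes $S$. Call the rounding *separated* if any two distinct facilities $i,i'$ in a common outcome satisfy $c_{ii'}\ge\min\{r_i,r_{i'}\}$.

**Theorem 2** *Every $y\in[0,1]^{\mathcal F}$ with $\sum_i y_i=k$ has a separated rounding that preserves marginals.*

Separation by facility-dependent radii is familiar from Mettu & Plaxton [11]. There the radii are computed before any facility is chosen. Here they depend on the rounding itself, which is why we look for a fixed point.

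**An example.** Take a star with $h\ge3$ arms of length 1, with facilities at the hub and the leaves, and let $k=h-1$. Put $y=\frac1{h-1}$ at the hub and $y=\frac{h-2}{h-1}$ at each leaf. With probability $\frac1{h-1}$, open the hub and $h-2$ uniformly random leaves. Otherwise, open $h-1$ uniformly random leaves. This preserves marginals. The hub has reach 1 and each leaf has reach 2, so the rounding is separated. The hub and a leaf may open together even though they are closer than the reach of the leaf.

**Rewards and penalties.** Give each facility a reward $a_i\ge0$, and each unordered pair $e$ of distinct facilities a penalty $b_e\ge0$. Define the *value* of a set $S$ to be

$$V(S)=\sum_{i\in S}a_i-\sum_{e\subseteq S}b_e .$$

Let $V^*$ be the largest value of a $k$-subset, and call the $k$-subsets that attain it *optimal*. Say that $S$ *has room for* $i$ if $i\notin S$ and $b_{\{i,i'\}}=0$ for all $i'\in S$. The next lemma is the usual averaging step of local search. It lets us handle the cardinality constraint without varying a price.

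**Lemma 1.** *If some optimal set has room for $i$, then $a_i\le V^*/k$.*

**Proof:** Let $S$ be such a set and let $T=S\cup\{i\}$, so $V(T)=V^*+a_i$. Among the $k+1$ subsets of $T$ of size $k$, each facility of $T$ appears $k$ times and each pair appears $k-1$ times. Hence

$$(k+1)V^*\ \ge\ k\sum_{s\in T}a_s-(k-1)\sum_{e\subseteq T}b_e\ \ge\ kV(T)\ =\ kV^*+ka_i .\qquad\blacksquare$$

**Finding an equilibrium.** Let $\pi$ be any distribution on $k$-subsets. Write $\pi_i=\Pr[i\in S]$ and $\pi_e=\Pr[e\subseteq S]$. We assign a *score* to each facility $i$ and each pair $e=\{i,i'\}$:

$$\sigma_i(\pi)=y_i-\pi_i,\qquad \sigma_e(\pi)=\pi_e\cdot\Pr[d(i,S)>c_{ii'}]\cdot\Pr[d(i',S)>c_{ii'}].$$

The scores are polynomials in $\pi$, so they are continuous, although the reaches are not.

**Lemma 2.** *If no score is positive, then $\pi$ preserves marginals and is separated.*

**Proof:** We have $\pi_i\ge y_i$ for all $i$, and both vectors sum to $k$, so they are equal. If $e=\{i,i'\}$ lies in an outcome, then $\pi_e>0$, so one of the other two factors of $\sigma_e$ is zero. That is, $r_i\le c_{ii'}$ or $r_{i'}\le c_{ii'}$. ∎

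We now let one player choose $\pi$ to maximize the expected value, while a second chooses rewards and penalties to maximize the weighted score. Following Nash [12], we obtain an equilibrium from Kakutani's theorem [14]. That theorem says that a correspondence from a nonempty compact convex subset of $\mathbb R^n$ to itself has a fixed point, provided that its graph is closed and its values are nonempty and convex.

**Proof of Theorem 2:** Let $\Pi$ be the simplex of distributions on $k$-subsets. Let $\Theta$ be the simplex of non-negative vectors $\theta=(a,b)$ whose entries sum to 1. Map $(\pi,\theta)\in\Pi\times\Theta$ to the set of pairs $(\pi',\theta')$ such that

- $\pi'$ maximizes the expected value of $S$ under the rewards and penalties $\theta$, and
- $\theta'$ maximizes $\theta'\cdot\sigma(\pi)$ over $\Theta$.

Each objective is jointly continuous, and is linear in the variable being chosen. So the graph is closed and the values are nonempty and convex. Let $(\pi,\theta)$ be a fixed point. Every outcome of $\pi$ is then an optimal set for $\theta=(a,b)$, and $\theta$ is supported on coordinates of maximum score.

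By Lemma 2, it suffices to show that this maximum is not positive. Suppose that it is. Then $a_i>0$ implies $\sigma_i>0$, and $b_e>0$ implies $\sigma_e>0$ and hence $\pi_e>0$. Since $\theta\ne0$,

$$\sum_i a_i(y_i-\pi_i)+\sum_e b_e\pi_e\ >\ 0. \tag{1}$$

We claim that $a_i\le V^*/k$ for every facility $i$.

*Case 1: Facility $i$ belongs to a pair with positive penalty.* Choose such a pair $e=\{i,i'\}$ with $c_{ii'}$ as large as possible. Since $\sigma_e>0$, some outcome $S$ has $d(i,S)>c_{ii'}$. This set contains neither $i$ nor any facility that forms a penalized pair with $i$. It is optimal and has room for $i$, so Lemma 1 applies.

*Case 2: Facility $i$ belongs to no such pair, and $a_i>0$.* Then $\pi_i<y_i\le1$, so some outcome omits $i$. That outcome has room for $i$, and Lemma 1 applies again.

*Case 3: Facility $i$ belongs to no such pair, and $a_i=0$.* Since $\theta\ne0$, some facility falls under Case 1 or Case 2. Its reward is non-negative, so $V^*\ge0$, as required.

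All outcomes are optimal, so their expected value is $V^*$. Using the claim and $\sum_iy_i=k$, we get

$$\sum_i a_iy_i\ \le\ V^*\ =\ \sum_i a_i\pi_i-\sum_e b_e\pi_e .$$

This contradicts (1). ∎

**From facilities to clients.** The triangle inequality enters only now.

**Proof of Theorem 1:** Take the rounding of Theorem 2, and fix $j$ and $t$. If (b) fails, some outcome contains two facilities $i,i'\in B(j,t)$. Then $\min\{r_i,r_{i'}\}\le c_{ii'}\le2t$, say $r_i\le 2t$. Every outcome therefore has $d(j,S)\le c_{ij}+r_i\le3t$, which is (a).

Under (a), $\Pr[d(j,S)\le3t]=1$. Under (b), the events $i\in S$ for $i\in B(j,t)$ are disjoint, so already $\Pr[d(j,S)\le t]=\sum_{i\in B(j,t)}y_i$. In both cases the stretch inequality holds. ∎

The rounding does not depend on the objective, so each client may measure distance in its own way.

**Corollary 1.** *Let $(x,y)$ be feasible for the LP, let $f_i$ be arbitrary real opening costs, and let $g_j:[0,\infty)\to\mathbb R$ be nondecreasing functions. Then some set $S$ of exactly $k$ facilities satisfies*

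$$\sum_{i\in S}f_i+\sum_j g_j(d(j,S))\ \le\ \sum_i f_iy_i+\sum_{ij}x_{ij}\,g_j(3c_{ij}).$$

**Proof:** Fix $j$, and draw a facility $I$ with probabilities $x_{ij}$. For all $t\ge 0$,

$$\Pr[3c_{Ij}\le3t]\le m_j(t)\le\Pr[d(j,S)\le3t].$$

Thus $d(j,S)$ is stochastically dominated by $3c_{Ij}$, and $\mathbb E\,g_j(d(j,S))\le\sum_ix_{ij}g_j(3c_{ij})$. The expected opening cost is $\sum_if_iy_i$. Some outcome is no worse than the average. ∎

The case $f=0$ and $g_j(t)=t$ is the theorem of ARS. Step functions $g_j$ express coverage with client-specific radii.

## 3 Examples where the factor 3 is necessary

Most of our examples are *two-sided*. Distinct points on the same side are at distance 2, and points on opposite sides are at a distance in $[1,3]$. Any such choice is a metric. A family of sets gives a two-sided metric with the sets on one side and the elements on the other: a set is at distance 1 from its elements and 3 from all other elements. This construction is classical [7, 9].

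**Limits on every rounding.** When all points are candidates, opening at a client often turns a factor of 3 into 2. For stretch, this freedom does not help.

**Theorem 3** *There is a ten-point metric with $\mathcal F=\mathcal C$ and $k=2$, and a vector $y$, such that no rounding has stretch below 3, whether or not it is required to preserve marginals.*

**Proof:** Put the four vertices of $K_4$ on one side and its six edges on the other. A vertex is at distance 1 from its incident edges and 3 from the rest. Set $y=\frac12$ on the vertices and $y=0$ on the edges.

Suppose that a rounding has stretch $\beta<3$. Each vertex $i$ has $m_i(0)=\frac12$, so it opens with probability at least $\frac12$. Since $k=2$, every outcome consists of two vertices. Take any outcome $S$, and let $j$ be the edge joining the other two vertices. Then $d(j,S)=3>\beta$. But $m_j(1)=1$ requires $d(j,S)\le\beta$ in every outcome. ∎

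Theorem 1 also completes the tradeoff between distance and probability. For $\beta\ge1$ and $0<p\le1$, let $\varphi(\beta,p)$ be the supremum of the numbers $q$ with the following property: in every instance, every $y$ has a rounding with $\Pr[d(j,S)\le\beta t]\ge q$ whenever $m_j(t)\ge p$. The range $\beta<3$ below follows from known results [7, 15], and we include it for comparison.

**Corollary 2.** *We have $\varphi(\beta,p)=1-e^{-p}$ for $1\le\beta<3$, and $\varphi(\beta,p)=p$ for $\beta\ge3$.*

**Proof:** Srinivasan [15] gives a rounding with $\Pr[S\cap U=\emptyset]\le\prod_{i\in U}(1-y_i)$ for all $U\subseteq\mathcal F$. Hence $\varphi\ge1-e^{-p}$ always.

For the matching bound when $\beta<3$, use the instance of Guha & Khuller [7]. Take $n$ facilities with $y_i=k/n$. For each set of $\lceil pn/k\rceil$ facilities, take a client at distance 1 from those facilities and 3 from the others. Every $k$-set leaves the same fraction of the clients at distance 3, and this fraction tends to $(1-p/k)^k$ as $n\to\infty$. Some client is left at distance 3 with at least that probability. Now let $k\to\infty$.

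For $\beta\ge3$, Theorem 1 gives $\varphi\ge p$. For the converse, take $n$ points at mutual distance 1, with $\mathcal F=\mathcal C$, $k=\lceil pn\rceil$, $y_i=k/n$ and $t=0$. Some point opens with probability at most $k/n$, which tends to $p$. ∎

**Priority k-center with outliers.** Here $\mathcal F=\mathcal C$, each point has a radius $\rho_j>0$, and we are given a target $q\le|\mathcal C|$. The optimum $\beta^*$ is the least $\beta\ge0$ for which some $k$-set $S$ has $d(j,S)\le\beta\rho_j$ for at least $q$ points $j$.

The natural relaxation asks for the least $\beta\ge0$ for which some $y$ has $\sum_jm_j(\beta\rho_j)\ge q$. Call this value $\beta_{LP}$. It is one of the ratios $c_{ij}/\rho_j$, so polynomially many linear programs determine it.

**Theorem 4** *For priority k-center with outliers, $\beta_{LP}\le\beta^*\le3\beta_{LP}$, and some instance has $\beta^*=3\beta_{LP}>0$. It is NP-hard to distinguish $\beta^*\le1$ from $\beta^*\ge3$, even with only two distinct radii.*

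**Proof:** The first inequality holds because we have a relaxation. For the second, round a vector $y$ that attains $\beta_{LP}$. By Theorem 1, the expected number of points with $d(j,S)\le3\beta_{LP}\rho_j$ is at least $q$, so some outcome serves at least $q$ points.

For the lower bounds, we modify the usual reduction for the k-supplier problem [9]. Take the metric of a family of at least $k$ sets on $n$ elements. Give each element radius 1 and each set radius $\frac13$, and let $q=n+k$.

If $k$ sets cover all elements, opening them shows that $\beta^*\le1$. Conversely, if $\beta<3$, then a set is served only by opening it. To reach $n+k$ points, we must open $k$ sets and serve every element at distance less than 3. These sets then form a cover. So $\beta^*\ge3$ whenever no $k$ sets cover the elements, which proves the hardness claim.

Apply the same construction to the instance of Theorem 3, viewing each vertex as the set of its incident edges. The vector $y$ given there shows that $\beta_{LP}\le1$. No two vertices cover $K_4$, so $\beta^*\ge3$. Together with $\beta^*\le3\beta_{LP}$, this forces equality. ∎

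**Limits on Jain-Vazirani.** We return to the sum of distances, where a better rounding might exist. We show that it cannot be found among the facilities that JV proposes.

Recall phase I of JV at a uniform price $z>0$. All dual variables $v_j$ rise from zero at unit rate. Facility $i$ *receives* $\sum_j(v_j-c_{ij})^+$, and is *paid for* when this amount reaches $z$. Client $j$ stops as soon as $v_j\ge c_{ij}$ for some facility $i$ that is paid for. Thus no facility ever receives more than $z$.

ARS perturb the distances, choose $z$, and select a subset of the facilities that are paid for. The next theorem allows all three choices, as well as mixing prices and opening extra facilities.

**Theorem 5** *For all $\delta>0$ and $M\ge1$, there are a metric k-median instance and an $\epsilon>0$ with the following property. Change each client-facility distance by at most $\epsilon$. Let $T$ be the set of facilities that phase I pays for at one or more prices $z>0$. Then every nonempty $S\subseteq T$ with $|S|\le Mk$ costs at least $3-\delta$ times the optimum with $k$ facilities.*

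**Proof:** Fix $0<\eta<1$ and integers $k,n\ge2$. We use a two-sided metric with facilities on one side and clients on the other. There are $k$ groups of $n$ *ordinary* clients, and $n-1$ *shared* clients, for a total of $N=kn+n-1$. The facilities are of two kinds.

- Each group has a *good* facility at distance $1+\eta$ from its clients.
- Each ordinary client has a *decoy* at distance 1 from that client and from all shared clients.

All other client-facility distances are 3. Let $\epsilon=\eta/(20N^2)$.

We claim that no good facility is ever paid for. Fix $z>0$, and define

$$D(t)=n(t-1)^++(N-n)(t-3)^+,\qquad G(t)=n(t-1-\eta)^++(N-n)(t-3)^+ .$$

Let $t_0$ be the first time that any facility is paid for. Since $z>0$, we have $t_0\ge1-\epsilon$. At time $t_0$, each decoy has received an amount within $N\epsilon$ of $D(t_0)$, and each good facility an amount within $N\epsilon$ of $G(t_0)\le D(t_0)$. The largest of these amounts is $z$. Therefore $|z-D(t_0)|\le N\epsilon$, and each decoy lacks at most $2N\epsilon$.

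Every client $j$ has a decoy within distance $1+\epsilon\le t_0+2\epsilon$. If $v_j$ rose above $t_0+2\epsilon+2N\epsilon$, that decoy would receive more than $z$. So the final amount received by a good facility is at most $G(t_0+(2N+3)\epsilon)\le G(t_0+\gamma)$, where $\gamma=5N\epsilon=\eta/(4N)$.

*Case 1: $t_0\le1+\eta/2$.* Then $G(t_0+\gamma)=0<z$.

*Case 2: $t_0>1+\eta/2$.* Then $G(t_0)\le D(t_0)-\eta/2$. The slope of $G$ is at most $N$, so

$$G(t_0+\gamma)\le D(t_0)-\eta/4<D(t_0)-N\epsilon\le z .$$

This proves the claim, so $T$ contains only decoys. Any $Mk$ or fewer decoys leave at least $kn-Mk$ ordinary clients at distance at least $3-\epsilon$. Opening the $k$ good facilities costs at most $kn(1+2\eta)+4n$. The ratio is therefore at least

$$\frac{(3-\eta)(1-M/n)}{1+2\eta+4/k},$$

which exceeds $3-\delta$ when $\eta$ is small and $k$ and $n$ are large. ∎

## 4 Final thoughts

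The factor 3 of ARS is exact in two senses. It is the optimal stretch of a rounding to $k$ facilities, and it is the worst-case ratio of their algorithm. We have not determined the integrality gap for the sum of distances. Theorem 3 does not bound that gap from below by 3, since a rounding may send a client three times too far with only moderate probability.

The main algorithmic question is whether a rounding of stretch 3 can be sampled in polynomial time. Lemma 1 needs sets of globally maximum value, and we know no efficient way to reach the fixed point.

It would also be interesting to replace the cardinality constraint by a matroid. Our proof compares every reward with the single number $V^*/k$, even though different facilities may find room in different outcomes. With several budgets there is no such common number, and we do not know whether stretch 3 remains possible.
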